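# Moments and quantiles as complements in robust capacity pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An airline that prices cargo capacity often knows demand only through summary statistics. This study asks whether moments and quantiles duplicate or reinforce each other. Demand in each period is a known function of price times a random factor that lies in a known compact interval of positive numbers. The airline knows exactly the first $N-1$ moments of each factor and its $K-1$ equally spaced quantiles. We prove that the normalized minimax regret, in the worst case over demand curves, price ladders and reported values, is of order $\min\{\kappa,N,K\}/(NK)$. Here $\kappa$ is the product of the permitted ladder sizes after the first period, and the constants depend only on the interval. With one period, the two kinds of information therefore multiply: $M$ statistics of one kind leave regret of order $1/M$, whereas an even mixture leaves $1/M^2$. No continuous summary of $M$ numbers, fixed before the instance, has a better order. We also find the sharp asymptotic constant for one period and a nonrandomized price when $K\ge N$. With several periods, the worst-case benefit of mixing shrinks, and it is only a constant factor once $\kappa\ge M$.

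**Keywords** Robust pricing · Minimax regret · Moments · Quantiles · Partial information

## 1 Introduction

Cargo space that is unsold at departure is lost, and spot demand for it is hard to forecast. A carrier may have to set prices from a short description of demand, such as its range, a few moments and a few percentiles. It then needs to know which statistics are worth having.

Feng, Zhao and Jiang (2021) studied this problem for an airline that sells a fixed capacity over two periods, chooses prices from finite ladders, and minimizes its worst-case regret. They describe their uncertainty set by moments and quantiles of a multiplicative demand factor. They analyze three cases: the support alone, the support with the median, and the support with the mean of a symmetric distribution. Their experiments compare the median and the mean as alternative additions.

In this study, we ask what happens when both kinds of statistics accumulate. Are moments and quantiles substitutes or complements, and does the answer change when the airline can reprice?

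Suppose that the airline knows $N-1$ moments and $K-1$ equally spaced quantiles. Known estimates bound the regret by $O(1/N)$ from the moments and by $O(1/K)$ from the quantiles. Taking the better of the two gives $O(1/\max\{N,K\})$, which suggests that the shorter list is wasted. We show that, for a fixed positive and bounded support, the worst-case order is

$$\frac{\min\{\kappa,N,K\}}{NK},$$

where $\kappa$ is the largest permitted number of price paths after the first period. In the last selling period $\kappa=1$, and the order is $1/(NK)$.

The reason is that the two kinds of statistics constrain different things. Quantiles force the difference of two candidate distribution functions to be small, and moments force it to oscillate. Expected sales depend on the integral of this difference, so they benefit from both effects. Future price choices, however, can make the marginal value of capacity oscillate too, and the errors then add up instead of cancelling.

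The study makes four contributions. First, we prove matching upper and lower bounds for every horizon, all ladder sizes of at least two, and all numbers of moments and quantiles (Theorem 1). Second, we show that ordinary dynamic programming with any distributions that fit the statistics attains this order. Third, for one period and a nonrandomized price, we find the leading constant when $K\ge N\to\infty$ (Theorem 2). Fourth, we show that the one-period order is already reached on fixed ladders with elastic demand, under a mild condition on capacity, and that no instance-independent continuous summary improves on an even mixture (Propositions 5 and 6).

Section 2 reviews related work. Section 3 sets up the model and analyzes its structure. Section 4 gives the pricing algorithm and the regret bounds, Sect. 5 evaluates them, and Sect. 6 concludes. Proofs not given in the text are in the Appendix.

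## 2 Literature review

Three streams of work bear on our question: robust decisions under partial information, the informativeness of summaries, and approximation theory.

Inventory decisions under moment information go back to Scarf (1958). Yue et al. (2006) and Perakis and Roels (2008) studied newsvendor regret with a few known statistics, and Bertsimas and Popescu (2005) computed moment bounds by convex optimization. For sales to a single buyer, Carrasco et al. (2018) considered moment information, and Allouah et al. (2023) considered one known point of the distribution. Monahan et al. (2004) analyzed dynamic pricing with a multiplicative factor of known distribution. Feng et al. (2021) supply our setting. These studies optimize for a given information set, whereas we determine how regret changes as that set is refined.

In the second stream, Kong and Valiant (2017) showed that $n$ moments determine a distribution on a bounded interval to within order $1/n$ in Wasserstein distance. Gan et al. (2018) studied the accuracy of quantiles estimated from moments. Cristi et al. (2026) showed that, on unbounded support, even all moments give no uniform approximation guarantee for posted pricing. Closest in spirit, Megow et al. (2026) compared moments, quantiles and linear measurements as alternative summaries for binary search. To our knowledge, neither the product rate for moments and quantiles used together nor its erosion by repricing has been established before.

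Our tools come from the third stream. We use the Bohr–Favard and Jackson inequalities and de la Vallée Poussin means (DeVore and Lorentz 1993). Bounded functions with prescribed moments are the subject of Markov's moment problem (Krein and Nudelman 1977), which also provides the sign function used for Theorem 2. Our starting observation is that quantiles turn the difference of two distribution functions into such a bounded function. The use of the Borsuk–Ulam theorem against continuous summaries follows DeVore et al. (1989). Comparing dynamic programs one period at a time is standard (see Müller 1997).

## 3 Model

This section defines the regret and isolates the structural facts that determine it.

### 3.1 Model setup

An airline sells capacity $c>0$ over periods $t=1,\dots,T$. In period $t$ it chooses a price from a ladder $\Phi_t\subset(0,\bar p]$ with at most $k_t$ elements, where $k_t\ge2$. With remaining capacity $y$ and price $p$, it sells $S_t=\min\{y,d_t(p)\varepsilon_t\}$. Leftover capacity is worthless.

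**Assumption 1** The nominal demands $d_t(p)\ge0$ are known and nonincreasing in $p$.

**Assumption 2** The factors are independent, and $\varepsilon_t=1+vX_t$ with $X_t\in[-1,1]$ and a known $v\in(0,1)$.

**Assumption 3** The moments of $X_t$ of orders $1,\dots,n$ are known, where $n\ge0$.

**Assumption 4** For levels $0=\alpha_0<\alpha_1<\dots<\alpha_K=1$, an $\alpha_j$-quantile of $X_t$ is known for each $j=1,\dots,K-1$, where $K\ge1$.

Any compact interval of positive numbers can be rescaled to the form in Assumption 2. A number $\xi$ is an $\alpha$-quantile of a distribution function $F$ if $F(\xi-)\le\alpha\le F(\xi)$. Unless stated otherwise, $\alpha_j=j/K$.

We call the known moments and quantiles the *report*. Let $\Psi_t\neq\emptyset$ be the set of distributions on $[-1,1]$ that fit the report for period $t$. A policy $\sigma$ chooses each price from past observations. It is nonrandomized unless stated otherwise. Write $\mathrm{Rev}(\sigma,F)$ for its expected revenue under $F=(F_1,\dots,F_T)$. The minimax regret is

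$$\inf_\sigma\ \sup_{F\in\Psi_1\times\dots\times\Psi_T}\Big\{\sup_{\sigma'}\mathrm{Rev}(\sigma',F)-\mathrm{Rev}(\sigma,F)\Big\}.\tag{1}$$

The benchmark knows the distributions but not future realizations. For $T=1$, (1) is the second-stage problem of Feng et al. (2021) with equal residual capacities. For $T=2$, it is a policy version of their nested model.

Let $\mathcal R$ be the supremum of (1), divided by $\bar pc$, over all capacities, ladders, nominal demands and reports. Put

$$N=n+1,\qquad \kappa=k_2k_3\cdots k_T,\qquad \mu=\frac{\min\{\kappa,N,K\}}{NK},$$

with $\kappa=1$ when $T=1$. We write $y_+=\max\{y,0\}$ and use $\mathrm{TV}$ for total variation. Derivatives of bounded variation are taken right-continuous.

### 3.2 Model structure analysis

For a Lipschitz function $\varphi$ and distributions $F,G$ on $[-1,1]$, integration by parts gives

$$\int\varphi\,d(F-G)=-\int_{-1}^1\varphi'(x)\,[F(x)-G(x)]\,dx.\tag{2}$$

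Call a function $e$ *balanced* if $\int_{-1}^1 e(x)P(x)\,dx=0$ for every polynomial $P$ of degree less than $n$. By (2), $F$ and $G$ share their first $n$ moments exactly when $F-G$ is balanced.

#### 3.2.1 What the report determines

**Proposition 1** *Let $F$ and $G$ fit the same report, and let $\varphi$ be $L$-Lipschitz. Then*

$$\Big|\int\varphi\,d(F-G)\Big|\le\min\Big\{\frac{2L}{K},\frac{\pi L}{N}\Big\}.\tag{3}$$

*If $n\ge1$, then $\Delta(x)=\int_{-1}^x(F-G)$ satisfies, for an absolute constant $C$,*

$$|\Delta(x)|\le\frac{\pi}{2nK},\qquad |\Delta(x)|\le\frac{\pi}{2NK}\Big(\sqrt{1-x^2}+\frac{C}{\sqrt N}\Big),\tag{4}$$

*and consequently*

$$\Big|\int\varphi\,d(F-G)\Big|\le\frac{\pi\,\mathrm{TV}(\varphi')}{NK}.\tag{5}$$

Inequality (3) collects the known separate estimates. Inequality (5) is the joint estimate. It is strongest for payoffs with few kinks, such as one-period revenue.

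#### 3.2.2 What the report hides

The next result turns a small balanced function into two distributions with a common report. It works for any quantile levels.

**Proposition 2** *Fix arbitrary levels and $0<\gamma\le1/4$. There is a map $\lambda:[0,1-2\gamma)\to(0,1)$ with $0\le\lambda(w)-w\le2\gamma$ and the following property. Let $e$ and $W$ be right-continuous on $[-1,1)$. Suppose that $e$ is balanced, $|e|\le\gamma/K$, $0\le W<1-2\gamma$, and*

$$|e(x')-e(x)|\le W(x')-W(x)\quad\text{for }x<x'.$$

*Then $F^\pm=\lambda(W)\pm e$, completed by $F^\pm(1)=1$, are distribution functions on $[-1,1]$ that fit a common report.*

We also need a balanced function that is correlated with a given marginal payoff.

**Proposition 3** *Let $0<a<1$, $s=\sqrt{1-a^2}$, $\beta>0$ and $0<h\le\beta s^3/(18N)$. Let $\varphi$ be 1-Lipschitz on $[-1,1]$ with $\mathrm{TV}(\varphi')<\infty$. Suppose that $\nu$ intervals $[x_i-h,x_i+h]\subset[-a,a]$ have disjoint interiors and satisfy*

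$$|\varphi(x_i-h)-2\varphi(x_i)+\varphi(x_i+h)|\ge\beta h.$$

*Then there is a right-continuous balanced function $e$ with*

$$|e|\le4,\qquad \mathrm{TV}(e)\le4\,\mathrm{TV}(\varphi')+8,\qquad\int_{-1}^1\varphi'e\,dx\ge\frac{s\beta^2\nu h}{8}.$$

#### 3.2.3 The marginal value of capacity

Given distributions $G_1,\dots,G_T$, define $U_{T+1}=0$ and, for $y\ge0$,

$$U_t(y)=\max_{p\in\Phi_t}\int\varphi_{t,p,y}\,dG_t,\tag{6}$$

where, with $d=d_t(p)$,

$$\varphi_{t,p,y}(x)=p\min\{y,d(1+vx)\}+U_{t+1}\big((y-d(1+vx))_+\big).$$

**Proposition 4** *The function $\varphi_{t,p,y}$ is $\bar pdv$-Lipschitz, and*

$$\mathrm{TV}(\varphi_{t,p,y}')\le4\kappa\,\bar pdv.$$

*Suppose in addition that $G_2,\dots,G_T$ have densities at most $b$, and that all nominal demands lie in $[d_{\min},d_{\max}]\subset(0,\infty)$. Then $\kappa$ may be replaced by $\kappa_b=1+(T-1)b\,d_{\max}/d_{\min}$.*

## 4 Algorithm design and regret bounds

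The *reference algorithm* selects any $G_t\in\Psi_t$ for each period, solves (6), and posts a maximizing price at the current remaining capacity.

**Theorem 1** *There is an absolute constant $C_0>0$ such that, under Assumptions 1–4 with equally spaced levels,*

$$C_0\,v\,\frac{\min\{\kappa,N,K\}}{NK}\ \le\ \mathcal R\ \le\ \frac{8\pi v}{1-v}\,\frac{\min\{\kappa,N,K\}}{NK}.$$

*The reference algorithm meets the upper bound. Under the additional conditions of Proposition 4, it also meets that bound with $\kappa_b$ in place of $\kappa$. The lower bound remains valid for arbitrary levels and for randomized policies.*

We first record how uncertainty about revenue becomes regret.

**Lemma 1** *Let $\bar p=1$, and fix the ladders and distributions after period 1. Let period 1 offer price 1 with nominal demand below $c/(1-v)$. Let $J(F)$ be the best expected total revenue after posting this price when $F_1=F$. Suppose that the airline cannot distinguish $F^+$ from $F^-$ before period 1, and that $|J(F^+)-J(F^-)|=2\delta>0$. Then adding one first-period price forces regret at least $\delta$, and at least $\delta/2$ for randomized policies.*

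*Proof* Add the price $p'=[J(F^+)+J(F^-)]/(2c)$ with nominal demand $c/(1-v)$. Since $0\le J\le c$ and $\delta>0$, we have $0<p'<1$, so Assumption 1 holds. This price sells out surely and earns $p'c$. It loses $\delta$ under one of the two distributions, and price 1 loses at least $\delta$ under the other. A randomized policy posts one of the two prices with probability at least $1/2$. ∎

*Proof of Theorem 1*

**Upper bound.** Let $F_t\in\Psi_t$ be the true distributions. Since $\mu=\min\{\kappa/(NK),1/K,1/N\}$, Propositions 1 and 4 give

$$\Big|\int\varphi_{t,p,y}\,d(F_t-G_t)\Big|\le4\pi\bar p\,d_t(p)\,v\mu.$$

When $n=0$, we have $\mu=1/K$ and only (3) is needed.

If $d_t(p)(1-v)\ge y$, then $\varphi_{t,p,y}$ is constant and the left side vanishes. Otherwise $S_t\ge d_t(p)(1-v)$ surely. In both cases the left side is at most $\theta S_t$, where $\theta=4\pi\bar pv\mu/(1-v)$.

For any policy $\sigma$, with prices $p_t$ and remaining capacities $y_t$, telescoping gives

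$$\mathrm{Rev}(\sigma,F)-U_1(c)=\sum_t\mathbb E\Big[\int\varphi_{t,p_t,y_t}\,dF_t-U_t(y_t)\Big]\le\sum_t\mathbb E\int\varphi_{t,p_t,y_t}\,d(F_t-G_t).$$

Equality holds for the reference algorithm. Because $\sum_tS_t\le c$, every policy earns at most $U_1(c)+\theta c$, and the reference algorithm earns at least $U_1(c)-\theta c$. Its regret is therefore at most $2\theta c$. The same argument applies with $\kappa_b$.

**Lower bound.** Put $m=\min\{\kappa,N,K\}$, $h=1/(60N)$, $\omega=2vh$ and $\bar p=1$. Suppose first that $m\ge2$.

*Step 1: the later ladders.* Choose $T'\le T$ and integers $2\le k_t'\le k_t$, for $t=2,\dots,T'$, whose product $\kappa'$ satisfies $\max\{2,m/2\}\le\kappa'\le m$. To do so, take $k'_t=k_t$ while the running product stays at most $m$. If the next factor would make it exceed $m$, use instead the integer part of $m$ divided by the running product, omit that factor if it equals 1, and stop.

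Periods after $T'$ have zero demand. Let $\varepsilon_t=1$ surely for all $t\ge2$, with the corresponding reports. For $2\le t\le T'$, put $w_t=k'_{t+1}\cdots k'_{T'}$, with $w_{T'}=1$. Period $t$ offers the prices and nominal demands

$$p_{t,i}=\frac12+\frac{k_t'}{2(k_t'+i)},\qquad D_{t,i}=(k_t'+i)w_t\omega,\qquad i=0,\dots,k_t'-1.$$

These prices lie in $(3/4,1]$, and demand decreases with price. Let $Y_0=\omega\sum_tk'_tw_t$, so that $Y_0\le2\kappa'\omega<1$. By mixed-radix expansion, the total demands of the price paths are exactly

$$Y_j=Y_0+j\omega,\qquad j=0,\dots,\kappa'-1.$$

*Step 2: the value of remaining capacity.* Along every path, $\sum_t(p_{t,i_t}-\frac12)D_{t,i_t}=Y_0/2$. Starting with capacity $y$, the path with total demand $Y_j$ therefore earns

$$\frac{y+Y_0}{2}-\sum_t\Big(p_{t,i_t}-\frac12\Big)(D_{t,i_t}-S_t)-\frac{(y-Y_j)_+}{2}.$$

Since $\sum_t(D_{t,i_t}-S_t)=(Y_j-y)_+$, this is at most $(y+Y_0)/2-|y-Y_j|/4$, with equality at $y=Y_j$. Hence the optimal continuation value $U_2(y)$ equals $(y+Y_0)/2$ at each $Y_j$. Halfway between consecutive $Y_j$, it lies at least $\omega/8$ below this line.

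*Step 3: the first period.* Take $c=1+Y_0$ and offer price 1 with nominal demand 1. Then $J(F)=v\int\varphi\,dF$, where

$$\varphi(x)=v^{-1}\big[\min\{c,1+vx\}+U_2((Y_0-vx)_+)\big].$$

Proposition 4, applied with horizon $T'$ and sizes $k_t'$, shows that $\varphi$ is 1-Lipschitz and $\mathrm{TV}(\varphi')\le4m$. By Step 2, its second difference with step $h$ is at least $\omega/(4v)=h/2$ at each point

$$x_j=-(2j-1)h,\qquad j=1,\dots,\kappa'-1.$$

This gives $\kappa'-1\ge m/4$ intervals with disjoint interiors in $[-1/2,1/2]$.

If $m=1$, give all later periods zero demand and take $Y_0=0$. The same conclusions then hold with the single interval $[-h,h]$.

*Step 4: two indistinguishable distributions.* Proposition 3 applies with $a=\beta=1/2$. It gives a balanced $e$ with

$$|e|\le4,\qquad\mathrm{TV}(e)\le24m\le24K,\qquad\int\varphi'e\ge C_1m/N,$$

where $C_1>0$ is absolute. Put $\tilde e=e/(50K)$. Then $|\tilde e|\le1/(4K)$ and $\mathrm{TV}(\tilde e)<1/2$.

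Apply Proposition 2 to $\tilde e$, with $\gamma=1/4$ and $W(x)$ the variation of $\tilde e$ on $[-1,x]$. We obtain $F^\pm$ with a common report and $F^+-F^-=2\tilde e$. By (2),

$$|J(F^+)-J(F^-)|\ge\frac{C_1vm}{25NK}.$$

Lemma 1 and $c\le2$ complete the proof. ∎

For one period we can identify the constant. The *midpoint rule* computes, for each price, the supremum and infimum of expected revenue over $\Psi_1$. It posts a price that maximizes their average.

**Theorem 2** *Let $T=1$ and $n\ge1$, with equally spaced levels and a nonrandomized price. The midpoint rule guarantees*

$$\mathcal R\le\frac{\pi v}{2(1-v)nK}.\tag{7}$$

*For fixed $v$, as $N\to\infty$ and uniformly over $K\ge N$ and $k_1\ge2$,*

$$\mathcal R=(1+o(1))\,\frac{\pi}{2}\,\frac{v}{\sqrt{1-v^2}}\,\frac1{NK},$$

*and the midpoint rule attains this asymptotic value.*

The lower bounds above choose the ladder adversarially. For one period, the same order appears on ordinary fixed ladders.

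**Proposition 5** *Fix a one-period instance in which $p\,d_1(p)$ is positive and strictly decreasing on the ladder. Suppose that $c/d_1(p)\in(1-v,1+v)$ for at least two prices. There is $C_2>0$, depending only on the instance and $v$, such that for all $n$, $K$ and levels, some report forces regret at least $C_2/(NK)$.*

Finally, consider replacing the report by another summary. Call a map from distributions to $\mathbb R^M$ *continuous* if its restriction to densities with values in $[1/4,3/4]$ is continuous in $L^1$. Any list of moments and quantiles is continuous in this sense.

**Proposition 6** *For every continuous summary of $M\ge1$ numbers, there is a one-period instance with two prices in which every pricing rule based on that summary has worst-case regret at least $\bar pc\,v/[256(M+1)^2]$.*

## 5 Numerical illustration

This section evaluates the proved bounds. No simulation is involved.

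### 5.1 Input parameters

We use one period and $v=0.2$, which lies in the range considered by Feng et al. (2021). The airline receives $M=n+K-1$ numbers.

For an even mixture, we use (7) with $n=M/2$ and $K=M/2+1$. For quantiles alone, $K=M+1$ and a lower bound is immediate. Let $F^-=0$ and $F^+=1/K$ on $[-1,1)$, so that 1 is a quantile of both at every level. Lemma 1, with $c=1$ and nominal demand $1/(1+v)$, gives $\mathcal R\ge v/[(1+v)K]$.

### 5.2 Results and implications

**Table 1** Worst-case one-period regret as a percentage of $\bar pc$

| Statistics $M$ | Quantiles only: at least | Even mixture: at most |
|---|---|---|
| 10 | 1.51 | 1.31 |
| 20 | 0.79 | 0.36 |
| 40 | 0.40 | 0.094 |
| 80 | 0.20 | 0.024 |

The mixture already beats equally spaced quantiles with ten statistics. Its advantage over moments alone follows for large $M$ from Theorem 1, although our constants do not certify it at the sizes in the table.

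For a general horizon and fixed $v$, setting $N=1$ or $K=1$ in Theorem 1 gives order $1/M$. Every split has $\mu\ge\min\{\kappa/(M+1)^2,1/(M+1)\}$, and an even split attains this up to a constant factor. The best order is therefore $\min\{\kappa,M\}/M^2$.

**Table 2** Order of worst-case regret with $M$ statistics per period

| Selling environment | One kind of statistic | Even mixture |
|---|---|---|
| One period | $1/M$ | $1/M^2$ |
| Two periods, $k$ prices in the second | $1/M$ | $\min\{k,M\}/M^2$ |
| $T$ periods, two prices in each | $1/M$ | $\min\{2^{T-1},M\}/M^2$ |

Thus about $\log_2M$ further binary price decisions can remove the whole gain in order. The instances that do so have perfectly predictable later demand. If the later reports can be fitted by densities with a fixed bound, and $d_{\max}/d_{\min}$ is bounded, the $\kappa_b$ version of Theorem 1 gives an even mixture regret $O(T/M^2)$ for ladders of any size.

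## 6 Conclusion

We determined the worst-case order of minimax regret for capacity pricing with exact moments and quantiles of a bounded positive demand factor. The two kinds of statistics are complements while the number of future price paths is small compared with both $N$ and $K$. Once it reaches the smaller of the two, the shorter list improves the worst-case guarantee by only a constant factor.

The results have three implications for an airline. First, a long report should be divided between moments and quantiles, since an even split has the best order for every horizon. Second, unequal quantile levels cannot improve that order. Third, any distributions that fit the report can be used for pricing without losing it.

Several questions remain. The constants in Theorem 1 are far apart, and we have the sharp constant only for one period with $K\ge N$. The multi-period lower bound uses designed ladders and different distributions across periods, so identically distributed factors may allow a better rate. High moments are also hard to estimate, and it would be useful to know how much of the gain survives sampling error.

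## Appendix

We use the following classical facts. See DeVore and Lorentz (1993) for (A)–(D) and Matoušek (2003) for (E).

- **(A) Bohr–Favard.** If $f$ is real, Lipschitz and $2\pi$-periodic, and its Fourier coefficients vanish for $|j|<n$, where $n\ge1$, then $\|f\|_\infty\le\frac{\pi}{2n}\|f'\|_\infty$.
- **(B) Jackson–Favard.** An $L$-Lipschitz function on $[-1,1]$ is uniformly within $\pi L/(2N)$ of a polynomial of degree at most $N-1$.
- **(C) Bernstein.** A trigonometric polynomial $Q$ of degree at most $j$ satisfies $\|Q'\|_\infty\le j\|Q\|_\infty$.
- **(D) De la Vallée Poussin.** There is an even trigonometric convolution kernel of $L^1$ norm at most 3 whose Fourier multipliers lie in $[0,1]$, equal 1 for $|j|\le N$, and vanish for $|j|\ge2N$.
- **(E) Borsuk–Ulam.** A continuous map from the boundary of $[-1,1]^{M+1}$ to $\mathbb R^M$ takes the same value at some pair of opposite points.

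**Proof of Proposition 1** Let $e=F-G$, and let $\xi_j$ be the reported quantiles, with $\xi_0=-1$ and $\xi_K=1$. On $[\xi_{j-1},\xi_j)$, both distribution functions lie in $[(j-1)/K,j/K]$. Thus $|e|\le1/K$, and (2) gives the bound $2L/K$. Subtracting from $\varphi$ the polynomial in (B) gives the bound $\pi L/N$.

Now let $n\ge1$. The even function $g(t)=e(\cos t)|\sin t|$ satisfies

$$\int_0^\pi g(t)\cos jt\,dt=\int_{-1}^1e(x)\cos(j\arccos x)\,dx=0,\qquad0\le j<n,$$

because $e$ is balanced. Its primitive $f(t)=\int_0^tg$ is odd and periodic, and has no frequencies below $n$. Since $\Delta(1)=0$, we have $f(t)=-\Delta(\cos t)$ on $[0,\pi]$. Fact (A) gives the first bound in (4).

For the second bound we may assume $n\ge4$, because smaller $n$ are covered by enlarging $C$. Fix $t_0$, let $\ell=\lfloor\sqrt n\rfloor$, and put

$$\tau(t)=\frac1{2\ell+1}\sum_{|j|\le\ell}\cos j(t-t_0).$$

Then $\tau(t_0)=1$, $|\tau|\le1$, $|\tau'|\le\ell$, and $|\tau(t)\sin\frac{t-t_0}2|\le1/(2\ell+1)$. Using $|\sin t|\le|\sin t_0|+2|\sin\frac{t-t_0}2|$, we obtain

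$$|(\tau f)'|\le|\tau g|+|\tau'f|\le\frac1K\Big(|\sin t_0|+\frac1\ell+\frac{\pi\ell}{2n}\Big).$$

The product $\tau f$ has no frequencies below $n-\ell$. Applying (A) to it and evaluating at $t_0$ proves the second bound.

Finally, $\Delta(\pm1)=0$, so a further integration by parts in (2) gives $\int\varphi\,d(F-G)=\int\Delta\,d\varphi'$. Since $2n\ge N$, (5) follows. ∎

**Proof of Proposition 2** Let

$$\mathcal G=\bigcup_{j=1}^K[\alpha_{j-1}+\gamma/K,\ \alpha_j-\gamma/K),$$

omitting empty intervals. This set has length at least $1-2\gamma$. Let $\lambda$ be the increasing piecewise translation from $[0,|\mathcal G|)$ onto $\mathcal G$. It is right-continuous and satisfies $0\le\lambda(w)-w\le2\gamma$. Also, $\lambda(w')-\lambda(w)\ge w'-w$ for $w'\ge w$.

The increments of $\lambda(W)$ therefore dominate the absolute increments of $e$, so $F^\pm$ are nondecreasing and right-continuous. For each $x<1$, both $F^+(x)$ and $F^-(x)$ lie in the same interval $[\alpha_{j-1},\alpha_j)$. Hence they are distribution functions, and $\inf\{x:F^\pm(x)\ge\alpha_j\}$ is the same for both signs. Their moments agree because $2e$ is balanced. ∎

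**Proof of Proposition 3** Let $\psi(t)=\varphi'(\cos t)\sin t$. This function is odd, $|\psi|\le1$, and its variation on $[0,\pi]$ is at most $\mathrm{TV}(\varphi')+2$.

Let $Q$ be its convolution with the kernel in (D). Then $Q$ is odd, $|Q|\le3$, and its variation is at most three times that of $\psi$. By (C), $|Q'|\le6N$.

Put $g=\psi-Q$. Define $e(\cos t)=g(t)$ for $0<t<\pi$, and $e(\pm1)=0$. The bounds on $|e|$ and $\mathrm{TV}(e)$ follow at once. If $\deg P<n$, then $P(\cos t)\sin t$ is an odd trigonometric polynomial of degree at most $n$. It is orthogonal to $g$, so $e$ is balanced.

The Fourier coefficients of $g$ are those of $\psi$ multiplied by numbers in $[0,1]$. Parseval's identity therefore gives

$$\int_{-1}^1\varphi'e\,dx=\int_0^\pi\psi g\,dt\ge\int_0^\pi g^2\,dt=\int_{-1}^1\sqrt{1-x^2}\,(\varphi'-r)^2\,dx,\tag{8}$$

where $r(x)=Q(\arccos x)/\sqrt{1-x^2}$. On $[-a,a]$,

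$$|r'|\le6N/s^2+3/s^3\le9N/s^3.$$

Consider one of the $\nu$ intervals. The integrals of $\varphi'$ over its two halves differ by at least $\beta h$. Those of $r$ differ by at most $9Nh^2/s^3\le\beta h/2$. Thus $\int|\varphi'-r|\ge\beta h/2$ on the interval, and the Cauchy–Schwarz inequality gives $\int(\varphi'-r)^2\ge\beta^2h/8$ there. Summing over the intervals in (8) proves the claim. ∎

**Proof of Proposition 4** Backward induction shows that $U_t(0)=0$ and that $U_t$ is nondecreasing and $\bar p$-Lipschitz. Indeed, $p\min\{y,D\}+U_{t+1}((y-D)_+)$ has these properties for each $D\ge0$, and expectations and maxima preserve them.

We next construct convex nondecreasing functions $A_t$ such that $U_t+A_t$ is convex. Start with $A_{T+1}=0$. For $D=d_t(p)\varepsilon_t$, put

$$B_{t,p}(y)=\mathbb E_{G_t}\big[p(y-D)_++A_{t+1}((y-D)_+)\big].$$

This function is convex and nondecreasing. Moreover,

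$$\int\varphi_{t,p,y}\,dG_t+B_{t,p}(y)=py+\mathbb E_{G_t}\big[(U_{t+1}+A_{t+1})((y-D)_+)\big]$$

is convex in $y$. It therefore suffices to choose a convex nondecreasing $A_t$ with $A_t-B_{t,p}$ convex for every $p\in\Phi_t$.

In general, take $A_t=\sum_pB_{t,p}$. Its Lipschitz constant satisfies $L_t\le k_t(\bar p+L_{t+1})$. Since $k_t\ge2$, induction gives $L_t\le2\bar p(k_t\cdots k_T-1)$. For $t\ge2$, the total increase of $A_t'$ is thus at most $2\bar p(\kappa-1)$.

Under the density condition, take instead $A_t(y)=a_ty^2/2$ for $t\ge2$, where

$$a_t=(T-t+1)\frac{\bar pb}{vd_{\min}}.$$

This choice works because $D$ has density at most $b/(vd_{\min})$, so $B_{t,p}'$ is $a_t$-Lipschitz. On an interval of length at most $2vd_{\max}$, the increase of $A_t'$ is at most $2\bar p(\kappa_b-1)$.

Write $U_{t+1}'=(U_{t+1}+A_{t+1})'-A_{t+1}'$ as a difference of nondecreasing functions. Its variation on an interval is at most $\bar p$ plus twice the increase of $A_{t+1}'$ there. This is at most $(4\kappa-3)\bar p$, or $(4\kappa_b-3)\bar p$ on intervals of the stated length.

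Finally,

$$\varphi_{t,p,y}(x)=py+f(y-d-dvx),\qquad f(w)=U_{t+1}(w_+)-pw_+.$$

We have $|f'|\le\bar p$, and the jump of $f'$ at zero is at most $\bar p$. The argument of $f$ ranges over an interval of length $2vd$. Both claims follow. ∎

**Proof of Theorem 2** For a price $p$, let $z=c/d_1(p)$, with $z=\infty$ if demand is zero. If $z\notin(1-v,1+v)$, expected revenue is determined by the known mean. Otherwise $z=1+vx$ with $|x|<1$, and expected revenue is

$$R(p,F)=pc\Big(1-\frac v{1+vx}\int_{-1}^xF\Big).\tag{9}$$

Each midpoint differs from the true revenue by at most half the width of its range. The regret of the midpoint rule is therefore at most the largest width. Both upper bounds now follow from (4), (9) and

$$\max_{|x|\le1}\frac{\sqrt{1-x^2}}{1+vx}=\frac1{\sqrt{1-v^2}},$$

where the maximum is attained at $x=-v$.

For the lower bound, let $K\ge N$ and $x_j=-\cos(j\pi/N)$ for $j=0,\dots,N$. On $[x_{j-1},x_j)$, define

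$$\chi=(-1)^{j-1},\qquad F^\pm=\frac{j-1/2}{K}\pm\frac{\chi}{2K},$$

and set $F^\pm(1)=1$. These are distribution functions. Both have $x_j$ as a $j/K$-quantile for $j<N$, and 1 as a quantile at all higher levels.

For almost every $t\in(0,\pi)$, $\chi(-\cos t)=\operatorname{sign}\sin Nt$. The latter function has no frequencies below $N$, so it is orthogonal to $P(-\cos t)\sin t$ when $\deg P<n$. Thus $\chi$ is balanced, and $F^\pm$ fit a common report. Induction on $j$ gives

$$\int_{-1}^{x_j}\chi=(-1)^{j-1}\tan\frac{\pi}{2N}\,\sqrt{1-x_j^2}.\tag{10}$$

Choose $j=j(N)$ with $x_j\to-v$. Put $z'=1+vx_j$, $z=1+vx_{j+1}$, $c=\bar p=1$ and $H=(F^++F^-)/2$. Offer price 1 with nominal demand $1/z$, and the price

$$p'=\frac{\mathbb E_H\min\{1,\varepsilon/z\}}{\mathbb E_H\min\{1,\varepsilon/z'\}}$$

with nominal demand $1/z'$. Then $z'/z\le p'<1$, where strictness follows from the atom of $H$ at $-1$. Hence $p'\to1$ uniformly in $K$.

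The two prices tie under $H$. By (9) and (10), their revenue differences under $F^+$ and $F^-$ have opposite signs and common magnitude

$$\frac{v}{2K}\tan\frac\pi{2N}\left(\frac{\sqrt{1-x_{j+1}^2}}{z}+p'\frac{\sqrt{1-x_j^2}}{z'}\right)=(1+o(1))\frac{\pi v}{2\sqrt{1-v^2}\,NK}.$$

Either price suffers this regret under one of the two distributions. ∎

**Proof of Proposition 5** Write $d=d_1$ and $k=|\Phi_1|$. For each price $q$, let

$$r_q(x)=q\min\{c,d(q)(1+vx)\},\qquad 1+vx_q=c/d(q).$$

The kinks $x_q$ are distinct, because $d$ is strictly decreasing. Choose prices $p\ne p'$ with $x_p,x_{p'}\in(-1,1)$.

Under the point mass at $x_p$, price $p$ is uniquely optimal. A lower price sells the same capacity for less, and a higher price has smaller $qd(q)$. The same holds for $p'$ at $x_{p'}$. By (2), there is $\gamma\in(0,1/4]$ such that both conclusions persist when the distribution function changes by at most $3\gamma$ in the supremum norm.

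For each $q\ne p$, the function $r_p-r_q$ has an isolated kink at $x_p$. Divide it by $v\max_{q'}q'd(q')$, so that it is 1-Lipschitz and its derivative has variation at most 2. Apply Proposition 3 with one interval centered at $x_p$ and with $h$ a small fixed multiple of $1/N$. Multiply the resulting function by $\gamma/(20kK)$. This yields balanced functions $e_q$ with

$$|e_q|\le\frac\gamma K,\qquad\sum_{q\ne p}\mathrm{TV}(e_q)<\gamma,\qquad\int(r_p-r_q)'e_q\ge\frac{2C_2}{NK},$$

where $C_2>0$ depends only on the instance and $v$.

For $\tau\in(-1,1)$, take $\lambda$ from Proposition 2 and define

$$W_\tau(x)=\sum_{q\ne p}\mathrm{TV}(e_q;[-1,x])+(1-3\gamma)\mathbf 1\{x\ge\tau\},\qquad H_\tau=\lambda(W_\tau),$$

with $H_\tau(1)=1$. The distribution function $H_\tau$ is within $3\gamma$ of that of the point mass at $\tau$. It is also continuous in $\tau$ in $L^1$, so all expected revenues are continuous in $\tau$. Hence, at some $\tau$ between $x_p$ and $x_{p'}$, price $p$ and another price $q$ are both optimal under $H_\tau$.

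By Proposition 2, $F^\pm=H_\tau\pm e_q$ fit a common report. For any posted price $q'$, optimality under $H_\tau$ and (2) give

$$[R(p,F^-)-R(q',F^-)]+[R(q,F^+)-R(q',F^+)]\ge\int(r_p-r_q)'e_q\ge\frac{2C_2}{NK}.$$

At least one bracket is at least $C_2/(NK)$. ∎

**Proof of Proposition 6** Divide $[-1/2,1/2]$ into $M+1$ equal intervals, each of length $4h$. On the four quarters of interval $i$, let $\psi_i$ take the values $\frac14,-\frac14,-\frac14,\frac14$, and let it vanish elsewhere. Its second primitive from $-1$ vanishes outside the interval and equals $h^2/4$ at the midpoint $x_i$.

For $u$ on the boundary of $[-1,1]^{M+1}$, let $F_u$ have density $\frac12+\sum_iu_i\psi_i$. By (E), some $F_u$ and $F_{-u}$ have the same summary. Choose $i$ with $|u_i|=1$.

Take $c=\bar p=1$ and offer price 1 with nominal demand $1/(1+vx_i)$. By (9),

$$|J(F_u)-J(F_{-u})|=\frac{vh^2}{2(1+vx_i)}\ge\frac{vh^2}4.$$

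Lemma 1 gives regret at least $vh^2/16=v/[256(M+1)^2]$, even for a randomized rule. ∎
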